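# Logarithmic bounds on the dimension of stabilizing controllers for scalar infinite-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states a linear time-invariant controller needs to stabilize a real single-input single-output plant whose stable part has a large gain $\gamma$. The unstable part is fixed, finite-dimensional and minimal, with a pole in the open right half-plane. The stable part decays at a fixed rate $\beta$, and its gain is measured with the weight $e^{\beta t}$. For an explicit constant $V$, we show that $(1+o(1))\log\gamma/V$ states always suffice. When the stable part is a transport equation with a specified Gaussian actuator profile scaled by $\gamma$, the least dimension is almost surely asymptotic to $\log\gamma/(2V)$. The constant $1/V$ in the general bound is asymptotically optimal as $\beta\to\infty$. For a heat equation and a damped wave equation with weakly actuated unstable modes, the worst-case least dimension is determined with its leading constant.

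## 1. Introduction

### 1.1. Background

Finite-dimensional controllers for partial differential equations are commonly designed from a finite number of modes [2, 3, 4]. Xia, Casadei, Ferrante and Scardovi [1] gave an abstract form of this method. They measure the neglected dynamics by an input-output gain that allows the loss of one derivative, and they call a system *quasi-finite* if removing finitely many modes makes this gain arbitrarily small. They prove that every stabilizable, detectable, quasi-finite system has a finite-dimensional stabilizing controller. Their theorem does not bound its dimension.

Sufficient dimensions are known for particular designs. Grüne and Meurer [5] compute one from a small-gain condition, and Bajodek, Lhachemi and Valmorbida [6] obtain one from a Lyapunov inequality. Natarajan and Paunonen [7] combine filters, Galerkin approximation and balanced truncation, and prove stability for sufficiently large orders. The closest predecessor of our upper bounds is the method of Curtain and Glover [8], who approximate the stable part to within the robustness margin of the unstable part. That method uses the decay of Hankel singular values, which a bound on the gain does not provide.

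Less is known about bounds that apply to every controller. In finite dimensions, the required order can be comparable to the order of the plant [9]. We know of no earlier result that determines the required order in terms of the gain of the stable part.

### 1.2. Contributions and outline of the paper

We determine how far the small-gain requirement of [1] can be relaxed for a given number of controller states. Under the assumptions of Section 2, the results are as follows.

- Every stable part of gain at most $\gamma$ can be handled with $\log\gamma/V+O(\log\log\gamma)$ states, without quasi-finiteness (Theorem 4.1).
- For a Gaussian stable part, the least dimension is almost surely $(1+o(1))\log\gamma/(2V)$ (Theorems 3.1 and 4.2). The lower bound also holds for suitable finite-dimensional plants, which are trivially quasi-finite.
- The constant $1/V$ cannot be replaced by $\vartheta/V$ with $\vartheta<1$ independent of $\beta$ (Theorem 3.2).
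- For the heat and wave equations of [1, Examples 5.2 and 5.7], we find the exact asymptotics of the worst-case least dimension as stabilizability is about to be lost (Theorem 5.1).

The factor two has a counterpart in uniform rational approximation, where Parfenov [10] doubled Walsh's exponent along a subsequence. Our proofs use Padé approximation, Fekete-type extremal sets, Warren's counting method [11], and an averaging argument in the style of Wegner [12].

Section 2 states the problem. Sections 3 and 4 give the necessary and the sufficient dimensions, and Section 5 treats the examples.

### 1.3. Notations

The closed right half-plane is $\mathbb C_{\ge0}$, and a polynomial without roots there is *Hurwitz*. An analytic function is *real* if $f(\bar z)=\overline{f(z)}$. The norm of the Hardy space $H^2$ of the unit disc $\mathbb D$ is $\|\cdot\|_2$.

We write $f\equiv g \bmod d$ if $f-g$ vanishes at the zeros of $d$, with multiplicities. For a polynomial $d$, the polynomial of degree less than $\deg d$ congruent to $f$ is $\operatorname{rem}_d f$. The largest modulus of the values and derivatives of $f$ that determine it is $[f]_d$. The coefficients of $\operatorname{rem}_d f$ are $O([f]_d)$, and $[fg]_d\le C[f]_d[g]_d$.

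Positive constants $C,c$ may change from line to line. They never depend on $\gamma$, $\varepsilon$ or the degrees $k,m,M$. In almost sure statements they may depend on the sample.

## 2. Problem statement

As in [1], $\operatorname{Sys}(A,B,C)$ is the system $\dot x=Ax+Bu$, $y=Cx$. Here $A$ generates a strongly continuous semigroup on a Banach space, $B$ is bounded, and $C$ is bounded on $\operatorname{Dom}(A)$. All our systems are real, with scalar input and output. We denote by $n(S)$ the least dimension of a controller $\operatorname{Sys}(E,F,G)$ whose closed loop with $S$ is exponentially stable.

The plant is a parallel connection $S=S_u+S_s$. The system $S_u$ is fixed and minimal, of finite dimension $\ell$, with transfer function $a/d$ and $d$ monic. Its poles lie in $\mathbb C_{\ge0}$, and the set $\Lambda$ of poles with positive real part is nonempty. The system $S_s=\operatorname{Sys}(A_s,B_s,C_s)$ is exponentially stable, with transfer function $H$.

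Fix $\beta>0$. The *$\beta$-IO-$(1,0)$-gain* of $S_s$, introduced in [1] and called the *gain* below, is the infimum of all $\gamma$ such that
$$e^{\beta t}|y(t)|\le\gamma\max_{j=0,1}\ \sup_{0\le\tau\le t}e^{\beta\tau}|u^{(j)}(\tau)|+\text{const}$$
along every classical trajectory with $u\in C^1$. The constant may depend on the trajectory.

**Problem 2.1.** Let $n^*(\gamma)$ be the supremum of $n(S_u+S_s)$ over all $S_s$ that have gain at most $\gamma$ and satisfy $\sup_{t\ge0}e^{\beta t}\|e^{A_st}\|<\infty$. Determine the growth of $n^*(\gamma)$.

The answer involves the Green function of the half-plane $\operatorname{Re}s>-\beta$. Set
$$g(\lambda,s)=\log\left|\frac{\lambda+\bar s+2\beta}{\lambda-s}\right|,\qquad V=\min_\nu\ \max_{\tau\in\mathbb R}\ \sum_{\lambda\in\Lambda}\nu_\lambda\, g(\lambda,i\tau)>0,\tag{2.1}$$
where $\nu$ ranges over the probability vectors on $\Lambda$. If $\Lambda\subset\mathbb R$, then $V=\log(1+2\beta/\max\Lambda)$.

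### 2.1. The characteristic function

A controller of dimension $n$ has characteristic polynomial $p$ of degree $n$ and transfer function $q/p$ with $\deg q<n$. Up to a common scalar, every such real pair occurs. The next lemma does not use the location of the poles of $S_u$.

**Lemma 2.2.** *The closed loop is exponentially stable if and only if $\chi=pd-q(a+dH)$ has no zero in $\mathbb C_{\ge0}$.*

*Proof.* By [1, Proposition 2.5], the closed loop is isomorphic to a semigroup generated by a bounded finite-rank perturbation of $\operatorname{Diag}(A_u,A_s,E)$. Compact perturbations preserve the essential growth bound, which is therefore negative. Such a semigroup is exponentially stable exactly when its generator has no eigenvalue in $\mathbb C_{\ge0}$ [13, IV.2.11–2.12]. After eliminating the state of $S_s$, the eigenvalue condition becomes
$$0=\det\begin{bmatrix}s-A_u&-B_uG\\-FC_u&s-E-FH(s)G\end{bmatrix}=\chi(s).\qquad\square$$

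The variable $z=s/(s+2\beta)$ maps $\operatorname{Re}s>-\beta$ onto $\mathbb D$, and $\operatorname{Re}s>0$ onto $\mathcal U=\{|z-\tfrac12|<\tfrac12\}$. It turns $g$ into $-\log\varrho$, where $\varrho(x,y)=|x-y|/|1-\bar xy|$.

### 2.2. A family of stable parts

Let $\Phi(z)=\sum_{j\ge0}\phi_jz^j$ be real, with $\sum(j+1)|\phi_j|<\infty$. Let $\mathcal L_j(t)=e^{-t/2}L_j(t)$ be the Laguerre functions. Define $S_\Phi$ on $L^2(0,\infty)$ by
$$\partial_tx=\partial_\xi x-\beta x+f(\xi)u,\qquad y=x(t,0),\qquad f(\xi)=2\beta\sum_j\phi_j\mathcal L_j(2\beta\xi).$$
Its semigroup has norm $e^{-\beta t}$, its impulse response is $e^{-\beta t}f(t)$, and its transfer function is $(1-z)\Phi(z)$.

The three-term recurrence gives $\|t\mathcal L_j\|_{L^2}\le4j+2$. Hence, with an absolute constant,
$$\text{gain of }S_\Phi\le\|f\|_{L^1}\le C\sum_j(j+1)|\phi_j|.\tag{2.2}$$
When $\Phi$ is a polynomial, we restrict $S_\Phi$ to the invariant span of the first $1+\deg\Phi$ Laguerre functions. It is then finite-dimensional.

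For the plant $S_u+S_{\gamma\Phi}$ and a controller of dimension $n$, introduce the following polynomials in $z$:
$$\tilde d=(1-z)^\ell d,\quad\tilde a=(1-z)^{\ell-1}a,\quad\tilde p=(1-z)^np,\quad\tilde q=(1-z)^{n-1}q.$$
Then $(1-z)^{n+\ell}\chi=P-Q\Phi$, where
$$P=\tilde p\tilde d-(1-z)^2\tilde q\tilde a,\qquad Q=\gamma(1-z)^2\tilde d\tilde q.\tag{2.3}$$
Both $P$ and $Q$ have degree at most $n+\ell+1$. The condition $\deg p=n$ is equivalent to $\tilde p(1)\ne0$.

Our main example is
$$\Phi(z)=\sum_{j\ge0}(j+1)^{-3}N_jz^j,\tag{2.4}$$
where the $N_j$ are independent standard real Gaussian variables. Almost surely, the sum in (2.2) is finite and $\Phi$ is continuous on $\overline{\mathbb D}$.

## 3. Necessary conditions and preliminary analysis

This section establishes two lower bounds.

**Theorem 3.1.** *For $\Phi$ as in (2.4), almost surely*
$$\liminf_{\gamma\to\infty}\frac{n(S_u+S_{\gamma\Phi})}{\log\gamma}\ge\frac1{2V}.$$
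*The same lower bound holds for $n^*(\gamma)/\log\gamma$, even if only finite-dimensional stable parts are allowed.*

**Theorem 3.2.** *There are $\beta_0,c_0>0$, depending only on $S_u$, such that for $\beta\ge\beta_0$,*
$$\liminf_{\gamma\to\infty}\frac{n^*(\gamma)}{\log\gamma}\ge\frac1{V+c_0},$$
*even if only finite-dimensional stable parts are allowed. Moreover, $V\to\infty$ as $\beta\to\infty$.*

### 3.1. Interpolation of the Gaussian series

Let $b$ be a Blaschke product of degree $k$ with zeros $x_j$ in a fixed compact subset of $\mathbb D$. The space $K_b=H^2\ominus bH^2$ consists of the functions $\pi/\prod(1-\bar x_jz)$, where $\pi$ is a polynomial of degree less than $k$. Let $\Pi_b$ be the orthogonal projection onto $K_b$. For large $k$ and $f\in K_b$,
$$|b(z)|\le C,\qquad|f(z)|\le C\sqrt k\,\|f\|_2\qquad(|z|\le1+1/k).\tag{3.1}$$
Indeed, each factor of $b$ has modulus at most $1+C/k$ on this disc. Outside $\mathbb D$, the function $f/b$ is a series in negative powers of $z$ whose coefficients have $\ell^2$ norm $\|f\|_2$. Cauchy–Schwarz on $|z|=1+1/k$ gives the second estimate.

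If $\|f\|_2=1$, then (3.1) and Cauchy's estimates give $\sum(j+1)^6|f_j|^2\le Ck^8$ for the Taylor coefficients of $f$. By Cauchy–Schwarz, $\sum(j+1)^{-6}|f_j|^2\ge ck^{-8}$. Thus, if $b$ is real and $\Phi$ is given by (2.4), then $\Pi_b\Phi$ is a Gaussian vector in the $k$-dimensional space of real elements of $K_b$, with
$$\operatorname{Cov}(\Pi_b\Phi)\ge ck^{-8}I.\tag{3.2}$$

In the next three lemmas, $\Phi$ is given by (2.4).

**Lemma 3.3.** *Let $b_k$ be a deterministic sequence of real Blaschke products of degree $k$, with zeros in a fixed compact subset of $\mathbb D$. Almost surely, the following holds for all large $k$. For every $f\in H^2$ there are unique $P,Q\in K_{b_k}$ with $P-Q\Phi\equiv f\bmod b_k^2$, and*
$$\|P\|_2+\|Q\|_2\le k^C\|f\|_2.$$

*Proof.* Write $b=b_k$, and let $e=(e_1,\dots,e_k)^\top$ be a real orthonormal basis of $K_b$. Define the symmetric matrices
$$\mathsf H_\varphi=\frac1{2\pi i}\oint_{|z|=1}ee^\top\frac{\varphi}{b^2}\,dz,\qquad\mathsf H=\mathsf H_\Phi.$$
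The matrix $\mathsf H_\varphi$ depends only on $\Pi_{b^2}\varphi$.

For $|x|=1$, the function $\varphi_x=(b^2-b(x)^2)/(z-x)$ belongs to $K_{b^2}$ and has norm $O(k)$ by (3.1). Integration over a slightly larger circle gives
$$\mathsf H_{\varphi_x}=e(x)e(x)^\top,$$
because $ee^\top/(b^2(z-x))$ is analytic outside that circle and is $O(z^{-3})$. A sum of $k$ such matrices, at distinct points, is invertible. Hence $\det\mathsf H_\varphi$ is a nonzero polynomial on $K_{b^2}$, and $\mathsf H$ is almost surely invertible.

To bound the inverse, consider the symmetric bilinear form
$$\mathcal Q(\varphi,\psi)=\operatorname{tr}(\mathsf H^{-1}\mathsf H_\varphi\mathsf H^{-1}\mathsf H_\psi)$$
on $K_{b^2}$. We have $\mathcal Q(\varphi,\varphi)=\sum t_j^{-2}$, where the $t_j$ are the at most $k$ roots of $\det(\mathsf H+t\mathsf H_\varphi)$.

Fix a real unit vector $\varphi$, and condition on the component of $\Pi_{b^2}\Phi$ orthogonal to it. By (3.2), the remaining coordinate has density at most $Ck^4$. Changing this coordinate translates all the roots. Therefore
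$$\mathbb P\big(\text{some }|t_j|\le k^{-9}\big)\le Ck^{-4}.$$
Apply this to a real orthonormal basis of $K_{b^2}$ and to the normalized sums of pairs of basis vectors. By polarization, $\|\mathcal Q\|\le k^C$ outside an event of probability $O(k^{-2})$. By Borel–Cantelli, this holds almost surely for large $k$.

Since $\mathsf H$ is symmetric,
$$\mathcal Q(\varphi_x,\varphi_y)=\big(e(x)^\top\mathsf H^{-1}e(y)\big)^2.$$
The mean of its modulus over $|x|=|y|=1$ is the squared Frobenius norm of $\mathsf H^{-1}$. Hence $\|\mathsf H^{-1}\|\le k^C$.

Given $f$, we can now choose $Q\in K_b$ with $\|Q\|_2\le k^C\|f\|_2$ and $\oint(f+Q\Phi)\,e\,b^{-2}dz=0$. Set $P=\Pi_{b^2}(f+Q\Phi)$, and write $P=P'+bP''$ with $P',P''\in K_b$. The term $P'$ contributes nothing to the integral, since $P'e/b^2$ is analytic outside $\mathbb D$ and is $O(z^{-2})$. Thus $\oint P''h\,b^{-1}dz=0$ for every $h\in K_b$.

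Taking for $h$ the element of $K_b$ with boundary values $\bar zb\overline{P''}$ gives $P''=0$. This proves existence and the bound. Uniqueness follows because $K_b\times K_b$ and $K_{b^2}$ have the same dimension. $\square$

For a finite set $X\subset\mathbb D$, let $b_X$ be the Blaschke product with simple zeros at $X$. Fix $0<r<1/2$, and set
$$D=\{|z-\tfrac12|\le r\},\qquad\mathcal G_m=\{\tfrac12+re^{i\pi(j+1/2)/m^2}:0\le j<2m^2\},\qquad\varepsilon_m=e^{-m^{2/3}}.$$
The grid $\mathcal G_m$ is invariant under conjugation and has no real point.

**Lemma 3.4.** *Almost surely, the following holds for all large $m$. Let $X=\bar X\subset\mathcal G_m$, and let $P,Q$ be real polynomials of degree at most $m$, with $Q\neq0$ on $X$. If*
$$|\Phi(x)-P(x)/Q(x)|\le\varepsilon_m|b_{X\setminus\{x\}}(x)|\qquad(x\in X),\tag{3.3}$$
*then $|X|<2m+2+2\lceil m^{2/3}\rceil$.*

*Proof.* Put $v=2m+2$, $k=v+2\lceil m^{2/3}\rceil$ and $\varepsilon=\varepsilon_m$. Condition (3.3) passes to subsets, so it suffices to exclude $|X|=k$. We may restrict to the event $\|\Phi\|_2\le m-1$, which almost surely holds for large $m$.

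Fix $X$. Let $f_{P,Q}\in K_{b_X}$ be the interpolant of $P/Q$ on $X$, which is real. Under (3.3), the function
$$\sum_{x\in X}\Big(\Phi(x)-\frac{P(x)}{Q(x)}\Big)\frac{b_{X\setminus\{x\}}}{b_{X\setminus\{x\}}(x)}$$
has norm at most $k\varepsilon$. Projecting it gives $\|\Pi_{b_X}\Phi-f_{P,Q}\|_2\le k\varepsilon$. In particular, $\|f_{P,Q}\|_2\le m$.

In a real orthonormal basis, the coordinates of $f_{P,Q}$ are rational functions of the $v$ coefficients of $P,Q$. Their numerators and their common denominator $\prod_{x\in X}Q(x)>0$ have degree at most $k$. Cover $[-m,m]^k$ by a grid of cubes of side $\varepsilon$. The cube containing $f_{P,Q}$ is determined by the signs of $O(km/\varepsilon)$ polynomials of degree at most $k$.

We use Warren's theorem [11] in the form given in [14]: $J\ge v$ real polynomials of degree at most $k$ in $v$ variables have at most $(8ekJ/v)^v$ sign patterns, zeros included. Thus the points $f_{P,Q}$ meet at most $(Cm^2/\varepsilon)^v$ cubes, and these cubes do not depend on $\Phi$.

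By (3.2), the probability that $\Pi_{b_X}\Phi$ is within $k\varepsilon$ of a given cube is at most $(Cm^5\varepsilon)^k$. There are at most $(2m^2)^k$ sets $X$. The total probability is therefore at most
$$m^{Cm}\varepsilon^{k-v}\le\exp(Cm\log m-2m^{4/3}),$$
which is summable in $m$. $\square$

### 3.2. A constraint on every stable closed loop

**Lemma 3.5.** *Almost surely, the following holds for all large $m$. Let $P,Q$ be real polynomials of degree at most $m$ such that $\Psi=P-Q\Phi$ has no zero in $\mathcal U$. Then there is a set $X\subset\partial D$ with*
$$|X|\le2m+O(m^{2/3}),\qquad\max_D|b_XQ/\Psi|\le\exp(2m^{2/3}).$$

*Proof.* Write $R=Q/\Psi$. Among the subsets $Y$ of the upper half of $\mathcal G_m$, choose one that maximizes
$$\prod_{x\in Y}\varepsilon_m\varrho(x,\bar x)|R(x)|\prod_{\{x,y\}\subset Y,\ x\ne y}\varrho(x,y)\varrho(x,\bar y).$$
The empty set has value one. Put $X=Y\cup\bar Y$.

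Removing a point cannot increase the product, so $\varepsilon_m|R(x)b_{X\setminus\{x\}}(x)|\ge1$ on $X$. This is (3.3), and Lemma 3.4 gives the bound on $|X|$. Adding a point cannot increase the product either, and $b_X$ vanishes on $X$. Therefore
$$|b_X(y)R(y)|\le\frac1{\varepsilon_m\varrho(y,\bar y)}\le Cm^2e^{m^{2/3}}\qquad(y\in\mathcal G_m).\tag{3.4}$$

It remains to pass from the grid to $D$. Apply Lemma 3.3 with $b=z^{m+1}$, taking for $f$ the Taylor polynomial of $\Psi$ of degree $2m+1$. Together with Cauchy's estimates, this gives
$$\max_{\overline{\mathbb D}}|\Psi|\le C^m\max_{|z|\le1/2}|\Psi|.$$
By the two-constants theorem, the same holds with $D$ in place of $\{|z|\le1/2\}$ and a larger $C$.

Fix a larger concentric closed disc $D'\subset\mathcal U$. The function $\log(\max_{\overline{\mathbb D}}|\Psi|/|\Psi|)$ is nonnegative and harmonic in $\mathcal U$. By Harnack's inequality, $|\Psi|$ varies by a factor of at most $C^m$ on $D'$. The same is true of the denominator of $b_X$. The remaining factor of $b_XR$ is a polynomial of degree $O(m)$. Hence
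$$\max_{D'}|b_XR|\le C^m\max_D|b_XR|.$$

By the three-circles theorem, enlarging the radius of $D$ by $1/m$ increases the maximum by at most a bounded factor. Cauchy's estimate then gives $|(b_XR)'|\le Cm\max_D|b_XR|$ on $\partial D$. The grid has spacing $O(m^{-2})$, so the maximum on $D$ is at most twice the maximum on the grid. Now use (3.4). $\square$

*Proof of Theorem 3.1.* Let $\nu$ attain the minimum in (2.1), and write $z_\lambda=\lambda/(\lambda+2\beta)$. Set
$$V_r=\max_{x\in\partial D}\sum_{\lambda\in\Lambda}\nu_\lambda\log\frac1{\varrho(z_\lambda,x)}.$$
By continuity, $V_r\to V$ as $r\to1/2$. Given $\eta\in(0,1)$, choose a rational $r$ such that all $z_\lambda$, $\lambda\in\Lambda$, are interior to $D$ and $(1-\eta)V_r<V$.

Suppose that $n\le(1-\eta)\log\gamma/(2V)$. Suppose also that real polynomials with $\deg p\le n$ and $\deg q<n$ make $\chi$ zero-free in the *open* right half-plane. Apply Lemma 3.5 to the pair (2.3), with
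$$m=\lfloor(1-\eta)\log\gamma/(2V)\rfloor+\ell+1.$$
The function $Q/(\tilde d\Psi)$ is analytic on $D$ and equals $-\gamma/\tilde a(z_\lambda)$ at $z_\lambda$. Since $\tilde d$ has no zero on $\partial D$, the maximum principle gives
$$\log\gamma\le\sum_{x\in X}\log\frac1{\varrho(z_\lambda,x)}+2m^{2/3}+C\qquad(\lambda\in\Lambda).$$
Averaging with $\nu$ yields $\log\gamma\le2mV_r+O(m^{2/3})$. This is false for large $\gamma$, which proves the first assertion.

For the second, fix a sample for which the preceding lemmas hold, and fix a large $\gamma$. Let $\Phi_J$ be the Taylor polynomials of $\Phi$. Suppose that every $S_u+S_{\gamma\Phi_J}$ has a stabilizing controller of dimension at most $(1-\eta)\log\gamma/(2V)$.

Along a subsequence, the dimensions agree and the normalized pairs $(p,q)$ converge to a nonzero pair. For this pair $P-Q\Phi$ is not identically zero, by the uniqueness in Lemma 3.3. By Hurwitz's theorem it has no zero in $\mathcal U$, which has just been excluded.

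Thus some finite-dimensional stable part $S_{\gamma\Phi_J}$ requires a larger dimension. By (2.2), its gain is at most $C\gamma$, with $C$ independent of $J$. $\square$

### 3.3. Stable parts with many small zeros

The next lemma allows $d$ to have roots in the left half-plane as well.

**Lemma 3.6.** *Suppose that the roots of $d$ lie in $|s|\le L$, and let $\lambda$ be one with $\operatorname{Re}\lambda>0$. Let $H=h_0\,e/\delta$, where $h_0\in\mathbb R$ and:*

- *$e$ is a monic polynomial of degree $m\ge1$ with roots in $|s|\le L$;*
- *$\delta$ is Hurwitz of degree at most $m+2$, and $2^{-m-2}\le|\delta|\le2^{m+2}$ on $|s|\le2L$.*

*If $n(S)<m$, then $|h_0|\le C^m|a(\lambda)|$, where $C$ depends only on $d$ and $L$.*

*Proof.* Take a stabilizing controller of dimension less than $m$. The polynomial $\delta\chi$ is Hurwitz and has degree at most $2m+\ell+1$. Each of its roots $s_0$ satisfies
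$$|s-s_0|\le(1+3L/\operatorname{Re}\lambda)\,|\lambda-s_0|\qquad(|s|=2L).$$
On this circle, therefore, $|\chi(s)|\le C^m|\chi(\lambda)|=C^m|q(\lambda)a(\lambda)|$.

The function $(pd-qa)/(ed\,(s-\lambda))$ has all its poles inside the circle and is $O(s^{-2})$. Its integral vanishes, so
$$\frac1{2\pi i}\oint_{|s|=2L}\frac{\chi(s)\,ds}{e(s)d(s)(s-\lambda)}=-\frac{h_0\,q(\lambda)}{\delta(\lambda)}.$$
The denominator of the integrand has modulus at least $L^{m+\ell+1}$. Estimate the integral and divide by $q(\lambda)$, which is nonzero because $\chi(\lambda)\ne0$. $\square$

*Proof of Theorem 3.2.* Take $L$ as in Lemma 3.6 and $\beta_0=2L$. Let $\Phi=c\gamma z^m/(m+1)$, with $c$ chosen from (2.2) so that the gain of $S_\Phi$ is at most $\gamma$. The lemma applies with
$$e=s^m,\qquad\delta=\Big(1+\frac s{2\beta}\Big)^{m+1},\qquad h_0=\frac{c\gamma}{(m+1)(2\beta)^m}.$$
Thus $n(S)<m$ implies $\gamma\le(C_1\beta)^m$, where $C_1>1/\beta_0$ depends only on $S_u$. It follows that $n^*(\gamma)\ge\log\gamma/\log(C_1\beta)-1$. Finally,
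$$V\ge\min_{\lambda\in\Lambda}g(\lambda,0)\ge\log(2\beta/L),$$
which gives both assertions. $\square$

## 4. Sufficient conditions

The lower bounds are complemented by the following results.

**Theorem 4.1.** *As $\gamma\to\infty$,*
$$n^*(\gamma)\le\frac{\log\gamma}V+O(\log\log\gamma).$$

**Theorem 4.2.** *For $\Phi$ as in (2.4), almost surely*
$$\lim_{\gamma\to\infty}\frac{n(S_u+S_{\gamma\Phi})}{\log\gamma}=\frac1{2V}.$$

Both designs place about $\log\gamma/V$ closed-loop poles just left of the imaginary axis. The first uses one controller state for each pole. The second uses Lemma 3.3 to place two poles per state.

### 4.1. Choice of the closed-loop poles

**Lemma 4.3.** *For large $k$, there are real Blaschke products $b_k$ of degree $k$ with*
$$[b_k]_{\tilde d}\le Ck^\ell e^{-kV}.$$
*Their zeros lie outside $\overline{\mathcal U}$ and in a fixed compact subset of $\mathbb D$.*

*Proof.* The vectors $(g(\lambda,i\tau))_{\lambda\in\Lambda}$, $\tau\in\mathbb R$, together with the zero vector, form a compact set. The minimax theorem, applied to its convex hull, gives finitely many $\tau_j\in\mathbb R$ and $t_j\ge0$ such that
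$$\sum_jt_j\le1,\qquad\sum_jt_j\,g(\lambda,i\tau_j)\ge V\quad(\lambda\in\Lambda).$$

In the $s$-plane, place $\lfloor t_j(k-\ell)/2\rfloor$ pairs of zeros at $\pm i\tau_j$. Add the roots of $d$ on the imaginary axis, with their multiplicities, and place all remaining zeros at $0$.

Since $\Lambda=\bar\Lambda$, the resulting product is $O(e^{-kV})$ at each $\lambda\in\Lambda$. Its logarithmic derivative is $O(k)$ near $\lambda$, so its $j$-th derivative at $\lambda$ is $O(k^je^{-kV})$. At the imaginary roots of $d$, the relevant derivatives vanish. Moving all zeros left by a sufficiently small amount, depending on $k$, preserves the stated bound. $\square$

### 4.2. A general condition for stabilization

As in Lemma 3.6, the next lemma allows $d$ to have roots in the left half-plane.

**Lemma 4.4.** *There is $c_d>0$, depending only on $d$, with the following property. Suppose that $H=(\pi+\omega h)/\delta$ on $\mathbb C_{\ge0}$, where:*

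- *$\omega,\delta$ are real Hurwitz polynomials of degree $k$, and $\delta$ is coprime to $d$;*
- *$\pi$ is a real polynomial of degree at most $k+1$;*
- *$|h(s)|\le\Gamma|s+1|^2$ on $\mathbb C_{\ge0}$.*

*If $\Gamma\,[\omega/(\delta a)]_d\le c_d$, then $n(S)\le k+\ell+1$.*

*Proof.* Set $\theta=-\operatorname{rem}_d\big((s+1)^{2\ell+1}\omega/(\delta a)\big)$ and
$$q=\theta\delta,\qquad p=\theta\pi+\frac{(s+1)^{2\ell+1}\omega+\theta\delta a}{d}.$$
These are real polynomials with $\deg q<\deg p=k+\ell+1$. Substitution gives
$$\chi=\omega\big((s+1)^{2\ell+1}-\theta dh\big).$$
On $\mathbb C_{\ge0}$ we have $|\theta dh|\le C\Gamma[\omega/(\delta a)]_d\,|s+1|^{2\ell+1}$, with $C$ depending only on $d$. For small $c_d$, Lemma 2.2 applies. $\square$

*Proof of Theorem 4.1.* Let $S_s$ be admissible in Problem 2.1, and let $\operatorname{Re}s>-\beta$. Apply the definition of the gain to the real part of the trajectory $u=e^{st}$, $x=e^{st}(s-A_s)^{-1}B_s$. Letting $t\to\infty$ along a suitable sequence gives
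$$|H(s)|\le\gamma\max(1,|s|).$$
Hence $|(1-z)H|\le C\gamma$ on $\mathbb D$.

With $b_k$ from Lemma 4.3, decompose
$$(1-z)H=F_0+b_kF_1,\qquad F_0\in K_{b_k},\qquad\|F_1\|_2\le C\gamma.$$
On $\overline{\mathcal U}\setminus\{1\}$ we have $1-|z|^2\ge|1-z|^2$, so $|F_1(z)|\le C\gamma/|1-z|$.

In the variable $s$, write $b_k=\omega/\delta$ and $F_0/(1-z)=\pi/\delta$. These polynomials and $h=F_1/(1-z)$ satisfy the hypotheses of Lemma 4.4 with $\Gamma=C\gamma$. Thus $n(S)\le k+\ell+1$ whenever $C\gamma k^\ell e^{-kV}\le1$. This holds for some $k=\log\gamma/V+O(\log\log\gamma)$. $\square$

### 4.3. Halving the dimension

Call a quantity *negligible* if it is $O(k^{-j})$ for every $j$. Set $J=\lceil\sqrt k\log^2k\rceil$ and $t=k^{-1/2}$, and define a real Möbius function $\zeta$ of $z$ by
$$z=\frac{1+\zeta}{1+\zeta+t(1-\zeta)}.$$
The disc $|\zeta|\le1$ corresponds to $\overline{\mathcal U}$.

**Lemma 4.5.** *Let $\Delta$ be a fixed real polynomial with roots in $\overline{\mathcal U}$. Let $f$ be real, analytic and bounded by $k^C$ on $|z|\le1+1/k$. There is a real polynomial $\pi$ of degree at most $J$ such that*
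$$\hat f=\operatorname{rem}_\Delta f+\Delta\,\pi(\zeta)$$
*differs from $f$ by a negligible amount, uniformly on $\overline{\mathcal U}$. Moreover, $\hat f\equiv f\bmod\Delta$.*

*Proof.* By Cauchy's estimates and the maximum principle, $f_1=(f-\operatorname{rem}_\Delta f)/\Delta$ is bounded by a power of $k$ on $|z|\le1+1/k$. The disc $|\zeta|\le1+t$ corresponds to the disc with diameter
$$\Big[-\frac1{1+t},\ \frac{2+t}{2+t-t^2}\Big],$$
which is contained in $|z|\le1+1/k$. Take for $\pi$ the Taylor polynomial of $f_1$ in $\zeta$ of degree $J$. Its error on $|\zeta|\le1$ is at most a power of $k$ times $(1+t)^{-J}$, which is negligible. $\square$

*Proof of Theorem 4.2.* By Theorem 3.1, only the upper bound remains. Take
$$k=\big\lceil(\log\gamma+\sqrt{\log\gamma})/(2V)\big\rceil$$
and $b=b_k$ from Lemma 4.3. The coefficients of
$$\theta=-\operatorname{rem}_{\tilde d}\frac{\gamma b^2}{(1-z)^2\tilde a}$$
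are $O(\gamma k^{2\ell}e^{-2kV})$, and hence negligible.

*A Bézout identity.* Apply Lemma 3.3 to $f=-b$ and to $f=b\Phi$. We obtain real rational functions $P_1,Q_2\in b+K_b$ and $P_2,Q_1\in K_b$ such that
$$P_j-Q_j\Phi=b^2\rho_j\qquad(j=1,2).$$
The $\rho_j$ are analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. By (3.1), the $P_j$ and $Q_j$ are bounded by $k^C$ on $|z|\le1+1/k$. By the maximum principle, $|\rho_j|\le k^C$ on $\overline{\mathbb D}$.

The function $\rho_1Q_2-\rho_2Q_1=(P_1Q_2-P_2Q_1)/b^2$ is rational. The first expression has no pole in $\overline{\mathbb D}$. The second has no pole outside $\mathbb D$ and tends to one at infinity. Therefore
$$\rho_1Q_2-\rho_2Q_1=1.\tag{4.1}$$

*Reduction of the degree.* Apply Lemma 4.5 to $Q_1,Q_2$ with $\Delta=(1-z)^2\tilde d^2$. Put $\theta_j=\operatorname{rem}_{\tilde d}(\rho_j\theta)$, which has negligible coefficients. Define
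$$\alpha_1=\hat Q_2-(1-z)^2\tilde d\,\theta_2,\qquad\alpha_2=-\hat Q_1+(1-z)^2\tilde d\,\theta_1,$$
$$(P_*,Q_*,\rho)=\alpha_1(P_1,Q_1,\rho_1)+\alpha_2(P_2,Q_2,\rho_2).$$
Then $P_*-Q_*\Phi=b^2\rho$. By (4.1), $\rho-1$ is negligible on $\overline{\mathcal U}$, and
$$\rho\equiv1\bmod\tilde d,\qquad Q_*\equiv(1-z)^2\tilde d\,\theta\bmod\Delta.\tag{4.2}$$

*The controller.* Let $W$ be the denominator of $b$ times the $J$-th power of the denominator of $\zeta$. It has no zero in $\overline{\mathcal U}$. The functions $WP_*$ and $WQ_*$ are real polynomials of degree at most $k+J+2\ell+2$. Set
$$\tilde q=\frac{WQ_*}{\gamma(1-z)^2\tilde d},\qquad\tilde p=\frac{WP_*+(1-z)^2\tilde q\tilde a}{\tilde d}.$$
By (4.2), $\tilde q$ is a polynomial. Modulo $\tilde d$, the two terms in the numerator of $\tilde p$ are congruent to $Wb^2$ and $-Wb^2$. Hence $\tilde p$ is a polynomial too.

With $n=k+J+\ell+2$, we have $\deg\tilde p\le n$ and $\deg\tilde q<n$. Also $\tilde p(1)\tilde d(1)=W(1)b(1)^2\rho(1)\ne0$. The pair therefore defines a controller of dimension $n$. By (2.3),
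$$(1-z)^{n+\ell}\chi=Wb^2\rho,$$
and the right side has no zero in $\overline{\mathcal U}$ for large $k$. Lemma 2.2 gives stability, and $n=(1+o(1))\log\gamma/(2V)$. $\square$

## 5. Examples

### 5.1. Parabolic and hyperbolic equations

Rescaling the input turns a weakly actuated unstable part into a large stable part. We now quantify this effect for the equations of [1, Examples 5.2 and 5.7] on $[0,1]$, both with output $y=x(t,0)$:
$$\partial_tx=\partial_\xi^2x+\alpha x+f(\xi)u,\qquad\partial_\xi x(t,0)=\partial_\xi x(t,1)=0,\tag{5.1}$$
$$(\partial_t^2+\kappa\partial_t)x=\partial_\xi^2x+\alpha x+f(\xi)u,\qquad\partial_\xi x(t,0)=x(t,1)=0.\tag{5.2}$$
The state spaces are $L^2$ and the energy space, and $\kappa>0$ is fixed.

Write $f=\sum f_k\cos(\pi k\xi)$, where $k\in\mathbb Z_{\ge0}$ for (5.1) and $k\in\frac12+\mathbb Z_{\ge0}$ for (5.2). The transfer function is
$$\sum_k\frac{f_k}{\sigma(s)+\mu_k},\qquad\mu_k=\pi^2k^2-\alpha,$$
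with $\sigma(s)=s$ for (5.1) and $\sigma(s)=s^2+\kappa s$ for (5.2).

By [1], a stabilizing controller exists exactly when $f_k\ne0$ for all $\mu_k\le0$. Let $N(\varepsilon)$ be the supremum of $n(S)$ over real $f$ with $\|f\|_{L^2}\le1$ and $|f_k|\ge\varepsilon$ for all $\mu_k\le0$.

**Theorem 5.1.** *Fix $\alpha$ such that some $\mu_k$ is negative. As $\varepsilon\to0$,*
$$N(\varepsilon)\sim\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}\ \text{ for (5.1)},\qquad N(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \text{ for (5.2)}.$$

*Proof.* Let $S_u$ consist of the modes with $\mu_k\le0$, so that $d=\prod_{\mu_k\le0}(\sigma+\mu_k)$. For (5.2), this polynomial also has negative roots, as Lemmas 3.6 and 4.4 permit. Its roots are simple, and $|a|$ is a fixed positive multiple of $|f_k|$ at a root of $\sigma+\mu_k$.

List the positive $\mu_k$ as $\nu_1<\nu_2<\cdots$, with corresponding coefficients $f^{(j)}$. Then $cj^2\le\nu_j\le Cj^2$ and $H=\sum_jf^{(j)}/(\sigma+\nu_j)$.

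*Upper bound.* Fix $0<\eta<\nu_1$, and set
$$\omega=(\sigma+\eta)^M,\qquad\delta=\prod_{i=1}^M(\sigma+\nu_i),\qquad h=\sum_{j>M}\frac{t_jf^{(j)}}{\sigma+\nu_j},\qquad t_j=\prod_{i=1}^M\frac{\nu_j-\nu_i}{\nu_j-\eta}.$$
For $j>M$ we have $0<t_j<1$, and $\sigma+\nu_j$ divides $\delta-t_j\omega$. Thus $\delta H-\omega h$ is a locally uniform limit of polynomials of degree less than $\deg\delta$, and is itself such a polynomial.

On $\mathbb C_{\ge0}$ we have $|\sigma+\nu_j|\ge cj$. This is immediate for (5.1). For (5.2), the two roots of $\sigma+\nu_j$ have real parts at most $-c$, and for large $j$ they are at distance at least $cj$ from each other. Cauchy–Schwarz now gives $|h|\le C$ on $\mathbb C_{\ge0}$.

At the roots of $d$, the value of $\sigma$ is nonnegative. Hence $[\omega/(\delta a)]_d\le C^M/(\varepsilon\,(M!)^2)$. Lemma 4.4 gives
$$N(\varepsilon)\le M\deg\sigma+O(1)\qquad\text{whenever }(cM^2)^M\ge1/\varepsilon.$$

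*Lower bound.* Take $f_k=\varepsilon$ for $\mu_k\le0$. Choose the remaining coefficients by partial fractions so that
$$H=\frac{h_0\,\sigma^M}{\delta},\qquad\delta=\prod_{j=M}^{2M}\Big(1+\frac\sigma{\nu_j}\Big).$$
For $M\le i,j\le2M$ we have $|\nu_i-\nu_j|\ge cM|i-j|$, and $\prod_{i\ne j}|i-j|\ge2^{-M}M!$. Therefore
$$|f^{(j)}|=|h_0|\,\frac{\nu_j^M\prod_i\nu_i}{\prod_{i\ne j}|\nu_i-\nu_j|}\le|h_0|(CM^2)^M.$$
The choice $h_0=(C_2M^2)^{-M}$, with $C_2$ large, ensures $\|f\|_{L^2}\le1$ for small $\varepsilon$.

As $M\to\infty$, the polynomial $\delta$ tends to one uniformly on bounded sets. Lemma 3.6 thus applies for large $M$, with $e=\sigma^M$, and gives
$$N(\varepsilon)\ge M\deg\sigma\qquad\text{whenever }(CM^2)^M<1/\varepsilon.$$
Both thresholds for $M$ are asymptotic to $\log(1/\varepsilon)/(2\log\log(1/\varepsilon))$. $\square$

### 5.2. Comparison with the modal design

The small-gain test of [1] can require many more states. Consider (5.1) with $0<\alpha<\pi^2$. Take $f_0=\varepsilon$ and $f_k=(2M)^{-1/2}$ for $1\le k\le2M$, with all other coefficients zero.

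If the modal controller retains at most $M$ stable modes, the neglected modes have static gain at least $cM^{-3/2}$. The stable transfer function $R$ from their output to $u$ satisfies $R(\alpha)=0$ and $R'(\alpha)=-1/\varepsilon$. By Cauchy's estimate, $\sup_{\mathbb C_{\ge0}}|R|\ge\alpha/\varepsilon$.

The product of the two gains therefore exceeds one when $M\le c\varepsilon^{-2/3}$. In the worst case, the test requires at least a constant times $\varepsilon^{-2/3}$ states, whereas the optimum in Theorem 5.1 is $o(\log(1/\varepsilon))$.

## 6. Conclusion

For scalar plants with a fixed, exponentially growing unstable part and a fixed decay rate of the stable part, the worst-case controller dimension is of order $\log\gamma$. For the Gaussian example, the leading constant is exactly $1/(2V)$. In the worst case it lies between $1/(2V)$ and $1/V$, and the upper value is asymptotically exact as $\beta\to\infty$. Its exact value at a fixed $\beta$ is not determined here. The results concern exponential stability alone, and the constructions do not provide a closed-loop decay rate or a robustness margin that is uniform in $\gamma$.
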